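# Laws of Outlier Propagation in Causal Networks of Any Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Ebtekar, Wang and Janzing showed that the randomness deficiency of a joint observation is the sum of the deficiencies of its causal mechanisms, provided that the algorithmic Markov condition holds and the number $n$ of variables is constant. We prove a decomposition theorem that makes neither assumption. The sum is replaced by a maximum over sets of mechanisms, in which each set pays for its own description. For every observation, we determine the gap between this maximum and the joint deficiency, up to multiplicative and additive constants that do not depend on the network. If $s\ge1$ mechanisms fail independently, the gap is $O(s+\log(1/\varepsilon))$ with probability $1-\varepsilon$, however large $n$ is. If they also fail at random locations, the joint deficiency equals $\sum_j\max\{0,\delta(x_j\mid \mathrm{pa}_j)-\log(n/s)\}$ to the same accuracy. We deduce a sharper form of the law that weak outliers do not cause strong ones.

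## 1 Introduction

A monitored system may have millions of components, of which only a handful misbehave in any given incident. Root cause analysis tries to account for the anomaly of the whole system in terms of that handful. A theory of such accounts should have error terms that depend on the number of faulty components, and not on the number of healthy ones.

We describe the system by a causal Bayesian network. This is a directed acyclic graph $G$ on variables $X_1,\dots,X_n$, numbered in causal order, with the distribution

$$P(x)=\prod_{j=1}^n P_j(x_j\mid \mathrm{pa}_j),\qquad x=(x_1,\dots,x_n).\tag{1}$$

Here $\mathrm{pa}_j$ lists the values of the parents of $X_j$, and $P_j$ is the *mechanism* at node $j$. We ask how much of the anomaly of $x$ can be recovered by scoring each mechanism on its own input and output.

### 1.1 Outlier scores from description lengths

Budhathoki et al. [2022] score a mechanism by the tail probability of a chosen feature. Ebtekar et al. [2025] avoid this choice by using the *randomness deficiency* $\delta$, a score that dominates all semicomputable e-tests. Their main result (Theorem 3.2 there) states that

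$$\delta(x)=\sum_{j=1}^n\delta(x_j\mid \mathrm{pa}_j)+O_n(1)\tag{2}$$

whenever the observations and mechanisms satisfy the algorithmic Markov condition of Janzing and Schölkopf [2010]. They conclude that no node scores higher than a unique root cause, extending the conservation law of Levin [1984]. To our knowledge, (2) is the strongest previous decomposition of a universal score into local scores.

### 1.2 Chain rules and propagation bounds

Chain rules for the deficiency of a pair are classical, also in continuous spaces [Vovk and V'yugin, 1993; Gács, 2005; Bauwens et al., 2017]. Iterating them conditions each variable on its entire past and loses a constant per variable. Splitting a test among groups of positions is also delicate. A semicomputable supermartingale cannot always be replaced by two that bet on the even and odd positions separately [Muchnik, 2009; Bauwens, 2014].

Orchard et al. [2025, 2026] prove propagation bounds and tests for general networks. These concern scores built from prescribed features, and do not bound the universal score from above.

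### 1.3 Limitations of current approaches

**The error grows with the network.** The two sides of (2) differ by $\Omega(n)$ even for a typical sample of independent variables (Section 5). In a large network, this can exceed the anomaly under study. Summing over the root causes alone does not repair the formula, since that sum can be too large by $\log n$ for a single fault.

**Independence is postulated at every node.** The hypothesis of (2) is qualitative, and it concerns healthy and faulty mechanisms alike. Some independence is necessary (Example 1 below). However, (2) does not say how much is needed, where it is needed, or how likely it is to hold after an intervention.

### 1.4 Our contributions

We replace the sum in (2) by the *sparse score*

$$\sigma(x):=\max_{T\subseteq\{1,\dots,n\}}\Big\{\sum_{j\in T}\big(\delta(x_j\mid \mathrm{pa}_j)-c\big)-\kappa(T)\Big\}.\tag{3}$$

Here $\kappa(T)$ is the description length of $T$ given the network, and $c$ is a machine constant. The conditional deficiencies are those of Ebtekar et al. [2025]. We show the following.

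1. For every network and observation, $\delta(x)-\sigma(x)$ has upper and lower bounds that match up to constants independent of the network (Theorem 3.2). Equation (2) is a special case.
2. Under an arbitrary intervention on $s$ nodes, only Markov violations at those nodes matter. For independent faults, the error is $O(s+\log(1/\varepsilon))$ with probability $1-\varepsilon$ (Theorem 3.4).
3. For randomly placed faults, the decomposition is again a sum over all mechanisms, with each score soft-thresholded at $\log(n/s)$ (Corollary 3.5).

Section 2 introduces the tools and Section 3 states the results. Section 4 connects them with computable scores, and Section 5 works through a toy scenario. The proofs are in the supplementary material.

## 2 Key ingredients

### 2.1 Basic facts about prefix complexity

Logarithms have base 2. We write $a^+=\max\{a,0\}$ and $[n]=\{1,\dots,n\}$. Finite objects are encoded as binary strings.

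Fix an optimal prefix-free machine $U$. Its output on program $q$ and auxiliary input $b$ is $U(q\mid b)$, and $K(a\mid b)$ is the least length of a program with output $a$. We put $b^*=(b,K(b))$, which is interchangeable with a shortest program for $b$ at constant cost.

Throughout, **the constants in $O(\cdot)$ depend only on $U$ and the encodings**, unless a subscript indicates otherwise. A *fixed algorithm* is one that does not depend on the network or the data.

We use the bound $K(m)\le 2\log(2+|m|)+O(1)$ for integers $m$, and the following facts [Li and Vitányi, 2019; Gács et al., 2001].

**(K1) Kraft inequality and coding theorem.** For each $b$, the halting programs satisfy $\sum_q2^{-|q|}\le1$. In particular, $\sum_a 2^{-K(a\mid b)}\le 1$. If a fixed algorithm approximates $f(a,b)\geq0$ from below, then
$$K(a\mid b)\le-\log f(a,b)+O(1)$$
for every $b$ with $\sum_a f(a,b)\le1$. Nothing is required of other values of $b$, since the approximation can be stopped before its sum exceeds 1.

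**(K2) Chain rule.** We have $K(a,b)=K(b)+K(a\mid b^*)+O(1)$. More generally,
$$K(a,b\mid w)=K(b\mid w)+K(a\mid b,K(b\mid w),w)+O(1).$$

**(K3) Complexities of parts are free.** Suppose a fixed algorithm computes $b$ from $y$. Then $K(b^*\mid y^*)=O(1)$, and hence $K(a\mid y^*)\le K(a\mid b^*)+O(1)$ for all $a$. If a fixed algorithm also computes $a$ from $y$, then the number $K(a\mid b^*)$ has complexity $O(1)$ given $y^*$.

To see (K3), concatenate a shortest program for $b$ with a shortest program for $y$ given $b^*$. By (K2), this describes $(y,K(b))$ in $K(y)+O(1)$ bits. A second use of (K2) gives the first claim. The last claim follows because $K(a\mid b^*)=K(a,b)-K(b)+O(1)$.

### 2.2 Joint and conditional deficiencies

The variables take values in binary strings. Each mechanism $P_j$ is given by a program $M_j$ that computes its probabilities to any precision. As in the proofs of Ebtekar et al. [2025], the joint distribution is represented by its mechanisms, that is, by
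$$M=(G,M_1,\dots,M_n).$$
The programs $M_j$ may be arbitrarily complex and may share any amount of information. We consider only observations with $P(x)>0$.

Write $z_j=(\mathrm{pa}_j,M_j)$. The joint and conditional deficiencies are

$$\delta(x):=-\log P(x)-K(x\mid M^*),\qquad 
\delta_j=\delta(x_j\mid\mathrm{pa}_j):=-\log P_j(x_j\mid \mathrm{pa}_j)-K(x_j\mid z_j^*).$$

By (K1), both are at least $-O(1)$. Both are also *e-tests* in log form: $2^{\delta}$ has expectation at most 1 under $P$, and so does $2^{\delta_j}$ under $P_j(\cdot\mid\mathrm{pa}_j)$.

The *location cost* of a set $T\subseteq[n]$ is $\kappa(T):=K(T\mid M^*)$.

### 2.3 Measuring violations of the algorithmic Markov condition

Let $S=\{j_1<\dots<j_s\}$ be a candidate set of root causes. We always write $s=|S|$. Put $j_0=0$ and $j_{s+1}=n+1$. The other nodes form $s+1$ possibly empty *blocks*
$$B_i=\{j:j_i<j<j_{i+1}\},\qquad 0\le i\le s.$$
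Let $y_k=(M,S,x_{\le k})$ and $L_i=-\sum_{j\in B_i}\log P_j(x_j\mid\mathrm{pa}_j)$.

**Definition 2.1 (Defects of a candidate set).** For $j\in S$ and $0\le i\le s$, let
$$g_j:=K(x_j\mid z_j^*)-K(x_j\mid y_{j-1}^*),\qquad h_i:=L_i-K(x_{B_i}\mid y_{j_i}^*).$$
The *Markov defect* and the *residual deficiency* of $S$ are
$$J_S:=\sum_{j\in S}g_j^+,\qquad H_S:=\sum_{i=0}^s h_i^+ .$$

By (K3) and (K1), each $g_j$ and each $h_i$ is at least $-O(1)$. Taking positive parts therefore changes the sums by only $O(s+1)$.

Up to a constant, $g_j$ is the information that $x_j$ shares with its predecessors, the other mechanisms and $S$, given its own parents and mechanism. Thus $J_S$ measures failures of the algorithmic Markov condition *at the nodes of $S$ only*. The quantity $H_S$ measures the evidence that something went wrong outside $S$.

## 3 Sparse Decomposition of Randomness Deficiency

First suppose that the candidate set is given to the observer, whose score is then
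$$\delta^S(x):=-\log P(x)-K(x\mid(M,S)^*).$$
Applying the chain rule to whole blocks gives the following.

**Lemma 3.1 (Decomposition for a given set).** *For every $S\subseteq[n]$,*

$$\delta^S(x)=\sum_{j\in S}\delta_j+J_S+H_S+O(s+1),\tag{4}$$

$$\delta(x)=\sum_{j\in S}\delta_j-\kappa(S)+K(S\mid(M,x)^*)+J_S+H_S+O(s+1).\tag{5}$$

The proof is in Appendix A. The next example shows that the Markov defect cannot be left out.

**Example 1 (Two sensors stuck at the same word).** Let $X_1,X_2$ be independent and uniform on $\{0,1\}^d$, with $M_1=M_2$. Suppose that $x_1=x_2=w$, where $K(w\mid M^*)\ge d$. Both local scores are $O(1)$, but $\delta(x)=d+O(1)$. For $S=\{1,2\}$ we have $H_S=0$ and $J_S=d+O(1)$.

Equation (5) is not yet a decomposition into local scores. The term $K(S\mid(M,x)^*)$ depends on the whole observation, and it can be as large as $\log\binom ns$ when the faults are too weak to be located. Our main result eliminates this term. Define

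$$\sigma_S(x):=\max_{T\subseteq S}\Big\{\sum_{j\in T}\delta_j-\kappa(T)\Big\}.$$

**Theorem 3.2 (Decomposition in networks of any size).** *There are constants $c$ and $C$, depending only on $U$ and the encodings, such that the following hold for every network and every observation $x$ with $P(x)>0$.*

*(a) For every $S\subseteq[n]$,*
$$-C(s+1)\;\le\;\delta(x)-\sigma_S(x)\;\le\;J_S+4H_S+C(s+1).$$

*(b) The sparse score (3) satisfies*
$$\min_{S}\{J_S+H_S+|S|\}-C\;\le\;\delta(x)-\sigma(x)\;\le\;\min_S\{J_S+4H_S+C|S|\}+C.$$
*The lower bound remains true with any maximizer of (3) in place of the minimizing set.*

Part (b) gives a necessary and sufficient condition. The sparse score accounts for the joint deficiency exactly when some small set has small defects. In that case the maximizer of (3), which sees the data only through the local scores, is itself such a set. By Example 1, the coefficient 1 of $J_S$ in (a) is optimal.

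To recover (2), fix $n$ and take $S=[n]$ in part (a). All blocks are empty, so $H_S=0$. The algorithmic Markov condition gives $J_S=O_n(1)$; this is Lemma 2.5 of Ebtekar et al. [2025]. Finally, $\sigma_S=\sum_j\delta_j+O(n)$, because $\delta_j\ge-O(1)$ and $0\le\kappa(T)\le n+O(1)$.

The proof, in Appendix B, compares $\delta$ with a mixture of betting strategies, each of which bets on only $s$ nodes. We first show that this mixture gains nearly $\delta(x)$ bits. We then group the strategies by the overlap $T$ of their nodes with $S$, and bound the gain of each group by the local scores on $T$.

The strategies are on-line semimeasures in the sense of Chernov et al. [2008]. Grouping by overlap with a planted set is a standard device in combinatorial testing [Addario-Berry et al., 2010]. Our use of it is modelled on the proof by Mossel et al. [2022] of the spread lemma of Alweiss et al. [2021] and Frankston et al. [2021]. Here the argument must apply to an individual observation, and to scores whose conditions $z_j^*$ cannot be computed from the data.

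For a single node $i$, define the marginal deficiency by $\delta(x_i):=-\log P(x_i)-K(x_i\mid(M,\{i\})^*)$.

**Corollary 3.3 (Outliers must pay for their location).** *For every node $i$ and every $S\subseteq[n]$,*
$$\delta(x_i)\le\sigma_S(x)+\kappa(\{i\})+J_S+4H_S+O(s+1).$$
*In particular, if $J_{\{j\}}$ and $H_{\{j\}}$ are $O(1)$, then the last node satisfies*
$$\delta(x_n)\le\big(\delta(x_j\mid\mathrm{pa}_j)-\kappa(\{j\})\big)^++O(1).$$

Corollary 3.3 of Ebtekar et al. [2025] gives the bound $\delta(x_j\mid\mathrm{pa}_j)+O_n(1)$. Ours is uniform in $n$ and subtracts $\kappa(\{j\})$, which is about $\log n$ for most $j$.

We next bound the defects when the anomaly comes from an intervention. An *intervention on $S$* is any distribution $\tilde P$ on $\{x:P(x)>0\}$ such that
$$\tilde P(x_j\mid x_{<j})=P_j(x_j\mid\mathrm{pa}_j)\qquad\text{for all }j\notin S.$$
The values at the nodes of $S$ may be chosen by an adversary who sees the entire past and need not be computable.

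The intervention is *local* if, for each $j\in S$, we have $\tilde P(x_j\mid x_{<j})=Q_j(x_j\mid\mathrm{pa}_j)$ for a mechanism given by a program, also written $Q_j$. With $Q_S=(Q_j)_{j\in S}$, its *fault dependence* is

$$F:=\sum_{j\in S}K(Q_j\mid M_j^*)-K(Q_S\mid(M,S)^*).$$

**Theorem 3.4 (Decomposition under interventions).** *Let $0<\varepsilon<1$, and let $x$ be drawn from an intervention on $S$.*

*(a) With probability at least $1-\varepsilon$,*
$$-O(s+1)\le\delta(x)-\sigma_S(x)\le J_S+4\log(1/\varepsilon)+O(s+1).$$

*(b) If the intervention is local, the same statement holds with $F$ in place of $J_S$.*

*Both statements also hold with $\sigma$ in place of $\sigma_S$.*

Part (b) places no algorithmic condition on the sample. The quantity $F$ is small in two natural situations:

- If each $Q_j$ is obtained from $M_j$ by a program of bounded length, then $F\le O(s)$.
- If the $Q_j$ are drawn independently from $\pi(\cdot\mid M_j)$ for a computable kernel $\pi$, then $F\le O_\pi(s)+\log(1/\varepsilon)$ with probability $1-\varepsilon$. Indeed, $K(Q_j\mid M_j^*)\le-\log\pi(Q_j\mid M_j)+O_\pi(1)$, so the Kraft inequality gives $\mathbf E\,2^F\le2^{O_\pi(s)}$.

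In Example 1 we have $F=d+O(1)$, so the coefficient of $F$ is also optimal.

For constant $n$, Janzing and Schölkopf [2010] derive the algorithmic Markov condition from independent programs at all nodes. Theorem 3.4 asks for independence of the $s$ faults only.

When the faults are scattered, the maximum over subsets can be evaluated.

**Corollary 3.5 (Soft-thresholded decomposition).** *Let $x$ be drawn from a local intervention on $S$, where $s\geq1$, and put $r=\big(\log\binom ns-\kappa(S)\big)^+$. With probability at least $1-\varepsilon$,*

$$\delta(x)=\sum_{j=1}^n\Big(\delta(x_j\mid\mathrm{pa}_j)-\log\frac ns\Big)^++O\big(s+r+F^++\log(1/\varepsilon)\big).\tag{6}$$

If $S$ is uniformly random among the sets of size $s$, the Kraft inequality gives $r\le\log(1/\varepsilon)$ with probability $1-\varepsilon$. Theorem 3.4 and Corollary 3.5 are proved in Appendix C.

## 4 Relation to computable anomaly scores

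The score $\delta_j$ is conditioned on the complexity of the parents, which a compression algorithm does not know. Consider instead

$$\lambda_j:=-\log P_j(x_j\mid\mathrm{pa}_j)-K(x_j\mid\mathrm{pa}_j,M_j^*).$$

For a given mechanism, this score can be approximated from below by searching for short descriptions of $x_j$.

**Proposition 4.1 (Semicomputable scores suffice).** *Corollary 3.5 remains true with $\lambda_j$ in place of $\delta(x_j\mid\mathrm{pa}_j)$.*

The proof is in Appendix C. The calibration in (6) also applies to computable scores. If $\ell_j$ is any conditional e-test in log form for mechanism $j$, then under $P$,
$$\mathbf E\big[2^{(\ell_j-\log(n/s))^+}\mid x_{<j}\big]\le1+s/n.$$
Hence $\sum_j(\ell_j-\log(n/s))^+-s\log e$ is an e-test for the whole network.

**Example 2 (Thresholding the Mahalanobis distance).** In a linear Gaussian network, let $\zeta_j$ be the standardized noise at node $j$. The squared Mahalanobis distance $\sum_j\zeta_j^2$ is the analogue of (2). The likelihood ratio of the Cauchy density to the normal density gives the e-test
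$$\ell_j=\tfrac{\log e}{2}\,\zeta_j^2-\log(1+\zeta_j^2)+\tfrac12\log\tfrac2\pi .$$
For large $n/s$, the analogue of (6) therefore discards the nodes with $\zeta_j^2$ below roughly $2\ln(n/s)$, and adds up the excess of the others.

Thresholded statistics are familiar in sparse signal detection [Donoho and Jin, 2004; Xie and Siegmund, 2013], as are description-length penalties in model selection [Barron and Cover, 1991]. What our results add is a converse. With universal local scores and independent faults, *no* semicomputable e-test of the joint observation gains more than the stated error over these statistics, apart from the cost of describing that test.

## 5 Toy Scenario with Stuck Sensors

Let $X_1,\dots,X_n$ be independent and uniform on $\{0,1\}^d$, with $d\ge1$ and identical programs $M_j$. A faulty sensor outputs $0^d$. For a set $S$ of faulty sensors, we have $\delta_j=d+O(1)$ on $S$, and $F\le O(s)$. Each estimate below holds with probability at least $0.99$.

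**No fault.** Here $\delta(x)=O(1)$. The Kraft sum over $\{0,1\}^d$ omits the empty word, whose conditional complexity is $O(1)$. Hence $\mathbf E\,2^{\delta_j}\le1-\alpha$ for a constant $\alpha>0$, and Markov's inequality gives $\sum_j\delta_j\le-\Omega(n)+O(1)$. The plain sum is therefore off by $\Omega(n)$, whereas $\sigma(x)=O(1)$.

**One fault.** Let a uniformly random sensor $j$ fail. Then $\kappa(\{j\})=\log n+O(1)$, and Theorem 3.4 gives
$$\delta(x)=(d-\log n)^++O(1).$$
The local score of the root cause overstates the joint anomaly by $\min\{d,\log n\}$, up to a constant.

**Many faults.** Let $n=2^{2d}$ and $s=2^d$. If $S$ is uniformly random, then $\kappa(T)=|T|d+O(s)$ for all $T\subseteq S$, by (14) in Appendix C. Theorem 3.4 then gives $\delta(x)=O(s)$.

If instead $S=\{1,\dots,s\}$, then $\kappa(S)=O(\log s)$, and the same theorem gives $\delta(x)=\frac12s\log n+O(s)$.

The multiset of local scores has the same distribution in both cases. Thus no symmetric function of the local scores approximates $\delta$ to within $o(s\log n)$ in both. A decomposition with error $O(s)$ has to take the location of the faults into account.

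## 6 Conclusions

In a large causal network, the anomaly of an observation is the local evidence against the best set of suspects, minus the cost of naming that set. We determined the error of this rule for every observation, up to constants independent of the network. Under independent faults, the error is proportional to the number of faults. The additive law of Ebtekar, Wang and Janzing is the case of a bounded network, where naming a set has bounded cost.

As in their work, the variables are discrete and the normal mechanisms are computable, although our constants do not depend on the precision of the discretization. We do not claim that the coefficient 4 of $H_S$ is optimal.

---

# Supplementary Material

## A Decomposition for a given set

The sets $B_0,\{j_1\},B_1,\dots,\{j_s\},B_s$ divide $[n]$ into $2s+1$ consecutive *segments*.

**Proof of Lemma 3.1.** Suppose that a segment consists of the nodes $k+1,\dots,k'$ and has values $\xi$. Then $(y_k,\xi)$ and $y_{k'}$ are computable from each other, given one bit that says whether the segment is a block. By (K2),
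$$K(y_{k'})=K(y_k)+K(\xi\mid y_k^*)+O(1).$$
Also $K(y_n)-K(y_0)=K(x\mid(M,S)^*)+O(1)$. Summing over the segments therefore gives

$$K(x\mid(M,S)^*)=\sum_{i=0}^sK(x_{B_i}\mid y_{j_i}^*)+\sum_{j\in S}K(x_j\mid y_{j-1}^*)+O(s+1).$$

Subtract this from $-\log P(x)=\sum_iL_i-\sum_{j\in S}\log P_j(x_j\mid\mathrm{pa}_j)$ to obtain

$$\delta^S(x)=\sum_{i=0}^sh_i+\sum_{j\in S}(\delta_j+g_j)+O(s+1).$$

Since $h_i,g_j\ge-O(1)$, this proves (4).

Next, expand $K(M,S,x)-K(M)$ by (K2) in both orders:
$$\kappa(S)+K(x\mid(M,S)^*)=K(x\mid M^*)+K(S\mid(M,x)^*)+O(1).$$
Thus $\delta(x)=\delta^S(x)-\kappa(S)+K(S\mid(M,x)^*)+O(1)$, and (5) follows from (4). ∎

## B Sparse decomposition of randomness deficiency

### B.1 Strategies that bet on few nodes

We consider only prefixes $x_{\le k}$ of positive $P$-probability. These can be enumerated given $M$. The empty prefix is $x_{\le0}$.

**Lemma B.1.** *There are functions $v_A(x_{\le k})\in[0,\infty)$, for $A\subseteq[n]$ and $0\le k\le n$, with the following properties.*

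*(i) A fixed algorithm approximates $v_A(x_{\le k})$ from below, given $M^*$, $A$ and $x_{\le k}$. Moreover, $\sum_Av_A(x_{\le0})\le1$.*

*(ii) If $k\notin A$, then $v_A(x_{\le k})=v_A(x_{<k})$. If $k\in A$, then*
$$\sum_{x_k}P_k(x_k\mid\mathrm{pa}_k)\,v_A(x_{\le k})\le v_A(x_{<k}).$$

*(iii) For every $S$ and every observation $x$,*
$$\log v_S(x)\ge\sum_{j\in S}\delta_j-\kappa(S)+J_S-H_S-O(s+1).$$

**Proof.** A strategy cannot compute the complexity of the past. We let it keep a running estimate, and charge it for corrections to that estimate.

Write $A=\{a_1<a_2<\cdots\}$, put $a_0=0$, and let $p=|A\cap[k]|$. For $1\le i\le p$, let $\hat L_{i-1}$ be an integer within 1 of
$$-\sum_{a_{i-1}<j<a_i}\log P_j(x_j\mid\mathrm{pa}_j),$$
computed by a fixed algorithm from $(M,A,x_{<a_i})$.

Consider a sequence $(q_0,\eta_1,q_1,\dots,\eta_p,q_p)$ of programs $q_i$ and integers $\eta_i$. Its running estimates are
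$$m_0=K(M),\qquad m_i=m_{i-1}+|q_{i-1}|+\hat L_{i-1}+\eta_i .$$
Call the sequence an *$A$-explanation* of $x_{\le k}$ if
$$U(q_0\mid M^*)=A\qquad\text{and}\qquad U\big(q_i\mid((M,A,x_{<a_i}),m_i)\big)=x_{a_i}\quad(1\le i\le p).$$
Give it the weight $2^{-|q_0|}\prod_{i=1}^p2^{-|q_i|-|\eta_i|-2}$. Let $\mu_A(x_{\le k})$ be the total weight of all $A$-explanations of $x_{\le k}$, and define

$$v_A(x_{\le k}):=\frac{\mu_A(x_{\le k})}{\prod_{j\in A\cap[k]}P_j(x_j\mid\mathrm{pa}_j)}.$$

*Proof of (i).* Explanations can be enumerated given $M^*$, and the denominator is positive and computable. The bound on the initial values is the Kraft inequality for $q_0$.

*Proof of (ii).* If $k\notin A$, neither the numerator nor the denominator changes. If $k\in A$, each explanation of $x_{\le k}$ extends an explanation of $x_{<k}$ by a pair $(\eta,q)$, and the extension determines $x_k$. For each $\eta$, the admissible $q$ satisfy the Kraft inequality. Since $\sum_{\eta\in\mathbb Z}2^{-|\eta|-2}\le1$, we get
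$$\sum_{x_k}\mu_A(x_{\le k})\le\mu_A(x_{<k}).$$
This proves (ii). It also shows that $\mu_A\le1$, so $v_A$ is finite.

*Proof of (iii).* We exhibit one $S$-explanation of $x$. Let $q_0$ be a shortest program for $S$ given $M^*$. For $i\ge1$, let $q_i$ be a shortest program for $x_{j_i}$ given $y_{j_i-1}^*$, and choose $\eta_i$ so that $m_i=K(y_{j_i-1})$.

For every $1\le i\le s$, two uses of (K2) give
$$K(y_{j_{i-1}})=m_{i-1}+|q_{i-1}|+O(1),\qquad m_i=K(y_{j_{i-1}})+L_{i-1}-h_{i-1}+O(1).$$
Hence $\eta_i=-h_{i-1}+O(1)$, so that $\sum_i|\eta_i|\le H_S+O(s)$. Also $|q_0|=\kappa(S)$ and $|q_i|=K(x_{j_i}\mid z_{j_i}^*)-g_{j_i}$. Therefore
$$-\log\mu_S(x)\le\kappa(S)+\sum_{j\in S}K(x_j\mid z_j^*)-J_S+H_S+O(s+1),$$
which is equivalent to (iii). ∎

### B.2 The mixture captures the joint deficiency

Fix $S$ and $x$, and put $Z(x):=\sum_{|A|=s}v_A(x)$. This function depends on $S$ only through its size. By Lemma B.1, $0<Z(x)<\infty$.

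**Lemma B.2.** $\delta(x)\le\log Z(x)+3H_S+O(s+1)$.

**Proof.** Let $u=\lceil\log Z(x)\rceil$ and $\gamma=\delta(x)-u$. We may assume $\gamma>0$, since otherwise there is nothing to prove.

On sets of size $s$, the function $A\mapsto2^{-u}v_A(x)$ has sum at most 1. It can be approximated from below given $(M^*,x,s,u)$. By (K1),
$$K(S\mid M^*,x,s,u)\le u-\log v_S(x)+O(1).$$

Given $(M,x)^*$, both $M^*$ and the number $K(x\mid M^*)$ cost $O(1)$ bits, by (K3). So does an integer within 1 of $\delta(x)$. We can then specify $u$ with $2\log(2+\gamma)+O(1)$ further bits, and $s$ with $O(s+1)$ bits. Thus

$$K(S\mid(M,x)^*)\le u-\log v_S(x)+2\log(2+\gamma)+O(s+1).$$

Substitute this into (5) and apply Lemma B.1(iii). The terms $\sum_{j\in S}\delta_j$, $\kappa(S)$ and $J_S$ cancel, leaving
$$\gamma\le2H_S+2\log(2+\gamma)+O(s+1).$$
Since $2\log(2+\gamma)\le\gamma/3+O(1)$, it follows that $\gamma\le3H_S+O(s+1)$. ∎

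### B.3 Strategies with a given overlap

For $T\subseteq S$, define
$$Z_T(x_{\le k}):=\sum_{|A|=s,\ A\cap S=T}v_A(x_{\le k}).$$
By Lemma B.1(ii), $Z_T$ is a nonnegative $P$-supermartingale that does not change at the nodes of $S\setminus T$.

**Lemma B.3.** *For every $T\subseteq S$,*
$$\log Z_T(x)\le\sum_{j\in T}\delta_j-\kappa(T)+J_S+H_S+O(s+1).$$

**Proof.** We show that $Z_T$ starts from at most about $2^{-\kappa(T)}$. It then gains at most $\delta^S(x)$ bits, less the deficiencies at the nodes of $S\setminus T$.

*Step 1: the initial value.* For $T'\subseteq[n]$, let
$$\nu(T')=\sum_{A\supseteq T'}2^{-|A|}v_A(x_{\le0}).$$
Each $A$ has $2^{|A|}$ subsets, so $\sum_{T'}\nu(T')\le1$. Moreover, $\nu$ can be approximated from below given $M^*$. By (K1), $\log\nu(T)\le-\kappa(T)+O(1)$. Since $Z_T(x_{\le0})\le2^s\nu(T)$, there is an integer constant $c_1$ such that

$$\log Z_T(x_{\le0})\le u_0:=s-\kappa(T)+c_1.\tag{7}$$

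*Step 2: a running upper bound.* Let $0=t_0\le t_1\le\dots\le t_{2s+1}=n$ be the endpoints of the segments of $S$, and let $\xi_i$ be the part of $x$ in the $i$-th segment. Starting from (7), we construct integers $u_i$ such that

$$\log Z_T(x_{\le t_i})\le u_i.\tag{8}$$

We record them in the states $w_i=(M,S,T,x_{\le t_i},(u_0,\dots,u_i))$. Given $w_{i-1}$, put
$$D_i:=-\log P(\xi_i\mid x_{\le t_{i-1}})-K(\xi_i\mid w_{i-1}^*).$$

By the supermartingale property and (8) for $i-1$, the function
$$\xi\mapsto2^{-u_{i-1}}\,P(\xi\mid x_{\le t_{i-1}})\,Z_T(x_{\le t_{i-1}},\xi)$$
has sum at most 1 over the possible values $\xi$ of the $i$-th segment. A fixed algorithm approximates it from below given $w_{i-1}$ and $M^*$. By (K3), $M^*$ costs $O(1)$ bits given $w_{i-1}^*$. Hence (K1) yields
$$\log Z_T(x_{\le t_i})\le u_{i-1}+D_i+c_2$$
for an integer constant $c_2$. The algorithm only reads $u_{i-1}$ from the state, so $c_2$ does not depend on $i$ or on how the earlier integers were chosen. We can therefore satisfy (8) by setting

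$$u_i:=\begin{cases}u_{i-1}&\text{if the $i$-th segment is a node of }S\setminus T,\\ u_{i-1}+\lceil D_i\rceil+c_2&\text{otherwise.}\end{cases}$$

*Step 3: recording the bounds is cheap.* By (K3), the number $K(\xi_i\mid w_{i-1}^*)$ has complexity $O(1)$ given $(w_{i-1},\xi_i)^*$. The logarithm in $D_i$ can be computed to within 1 from the same data. Thus $u_i$ also has complexity $O(1)$ given $(w_{i-1},\xi_i)^*$, and (K2) gives
$$K(w_i)\le K(w_{i-1})+K(\xi_i\mid w_{i-1}^*)+O(1).$$

Similarly, $\kappa(T)$ has complexity $O(1)$ given $(M,S,T)^*$, and $T$ can be specified inside $S$ with $s$ bits. Hence $K(w_0)\le K(M,S)+s+O(1)$. At the other end, $K(w_{2s+1})\ge K(M,S,x)-O(1)$. Summing over $i$, we obtain
$$\sum_iK(\xi_i\mid w_{i-1}^*)\ge K(x\mid(M,S)^*)-O(s+1),$$
or equivalently

$$\sum_{i=1}^{2s+1}D_i\le\delta^S(x)+O(s+1).\tag{9}$$

*Step 4: the skipped nodes.* Suppose that the $i$-th segment is a node $j\in S\setminus T$. A fixed algorithm computes $z_j$ from $w_{i-1}$, so $D_i\ge\delta_j-O(1)$ by (K3). These are exactly the terms omitted from $u_{2s+1}$. By (7), (8) and (9),

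$$\log Z_T(x)\le u_{2s+1}\le-\kappa(T)+\delta^S(x)-\sum_{j\in S\setminus T}\delta_j+O(s+1).$$

Substituting (4) for $\delta^S(x)$ completes the proof. ∎

### B.4 The decomposition and its corollary

**Proof of Theorem 3.2.** We have $Z(x)=\sum_{T\subseteq S}Z_T(x)$, a sum of $2^s$ terms. Lemma B.3 therefore gives
$$\log Z(x)\le\sigma_S(x)+J_S+H_S+O(s+1).$$
Together with Lemma B.2, this is the upper bound in (a).

For the lower bounds, apply (5) to an arbitrary set $T$ and drop the nonnegative term $K(T\mid(M,x)^*)$. For some constant $c_0\geq0$,

$$\delta(x)\ge\sum_{j\in T}\delta_j-\kappa(T)+J_T+H_T-c_0(|T|+1).\tag{10}$$

Since $J_T,H_T\ge0$, maximizing over $T\subseteq S$ gives the lower bound in (a).

Now set $c=c_0+1$ in (3), and let $\hat T$ attain the maximum there. Then (10) becomes
$$\delta(x)\ge\sigma(x)+J_{\hat T}+H_{\hat T}+|\hat T|-c_0,$$
which is the lower bound in (b). Finally, $\sigma_S(x)\le\sigma(x)+cs$ for every $S$. The upper bound in (b) thus follows from (a), after enlarging $C$. ∎

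**Proof of Corollary 3.3.** Given $M$ and $i$, the marginal probabilities of $X_i$ can be approximated from below. They sum to 1, so they are computable. By (K1),
$$K(x\mid M,i,x_i)\le-\log P(x\mid x_i)+O(1).$$
Applying (K2) to the tuple $(M,\{i\},x_i,x)$ gives
$$K(x\mid M^*)\le\kappa(\{i\})+K(x_i\mid(M,\{i\})^*)-\log P(x\mid x_i)+O(1).$$
This rearranges to $\delta(x_i)\le\delta(x)+\kappa(\{i\})+O(1)$, and Theorem 3.2(a) gives the first claim. The second follows because $\kappa(\{n\})$ and $\kappa(\varnothing)$ are $O(1)$. ∎

## C Decomposition under interventions

All expectations and probabilities in this section refer to $\tilde P$.

### C.1 Bounding the defects

**Lemma C.1.** *Under every intervention on $S$, we have $\mathbf E\,2^{H_S}\le2^{s+1}$.*

**Proof.** Given $x_{\le j_i}$, the block $x_{B_i}$ has the same distribution under $\tilde P$ as under $P$. Hence
$$\mathbf E\big[2^{h_i}\mid x_{\le j_i}\big]\le\sum_\xi2^{-K(\xi\mid y_{j_i}^*)}\le1.$$
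Since $2^{h_i^+}\le1+2^{h_i}$, we get $\mathbf E[2^{h_i^+}\mid x_{\le j_i}]\le2$. The values $h_0,\dots,h_{i-1}$ are determined by $x_{\le j_i}$, so iterated conditioning proves the claim. ∎

For a local intervention, put
$$\tilde\delta(x):=-\log\tilde P(x)-K(x\mid(M,S,Q_S)^*).$$
The Kraft inequality gives $\mathbf E\,2^{\tilde\delta}\le1$. Also put
$$\beta_j:=\delta_j-\lambda_j=K(x_j\mid\mathrm{pa}_j,M_j^*)-K(x_j\mid z_j^*).$$
By (K3), $M_j^*$ costs $O(1)$ bits given $z_j^*$, so $\beta_j\ge-O(1)$.

**Lemma C.2.** *For a local intervention on $S$ and every $x$ with $\tilde P(x)>0$,*

$$J_S+H_S+\tfrac12\sum_{j\in S}\beta_j\le F+\tilde\delta(x)+O(s+1).\tag{11}$$

**Proof.** Fix $j\in S$ and write $w=(\mathrm{pa}_j,M_j^*)$. We can describe $(x_j,Q_j)$ by first describing $Q_j$, and then coding $x_j$ with respect to $Q_j(\cdot\mid\mathrm{pa}_j)$. By (K1) and the conditional form of (K2),

$$K(x_j\mid w)+K\big(Q_j\mid x_j,K(x_j\mid w),w\big)\le K(Q_j\mid M_j^*)-\log Q_j(x_j\mid\mathrm{pa}_j)+O(1).$$

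Given $(x_j,z_j)^*$, both $w$ and the number $K(x_j\mid z_j^*)$ cost $O(1)$ bits, by (K3). The number $K(x_j\mid w)=K(x_j\mid z_j^*)+\beta_j$ then costs at most
$$2\log(2+|\beta_j|)+O(1)\le\beta_j/2+O(1)$$
further bits. Therefore

$$K(Q_j\mid(x_j,z_j)^*)\le K(Q_j\mid M_j^*)-\log Q_j(x_j\mid\mathrm{pa}_j)-K(x_j\mid z_j^*)-\tfrac12\beta_j+O(1).\tag{12}$$

Now append the programs $Q_{j_1},\dots,Q_{j_s}$ to $(M,S,x)$, one at a time. At each step, a fixed algorithm reads the next index $j$, and hence $(x_j,z_j)$, from the current tuple. By (K2) and (K3),
$$K(M,S,x,Q_S)\le K(M,S,x)+\sum_{j\in S}K(Q_j\mid(x_j,z_j)^*)+O(s+1).$$
Expand both tuples by (K2) and cancel $K(M,S)$:

$$K(Q_S\mid(M,S)^*)-\log\tilde P(x)-\tilde\delta(x)\le-\log P(x)-\delta^S(x)+\sum_{j\in S}K(Q_j\mid(x_j,z_j)^*)+O(s+1).$$

Insert (12), and use $\tilde P(x)/P(x)=\prod_{j\in S}Q_j(x_j\mid\mathrm{pa}_j)/P_j(x_j\mid\mathrm{pa}_j)$. This gives

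$$\delta^S(x)-\sum_{j\in S}\delta_j+\tfrac12\sum_{j\in S}\beta_j\le F+\tilde\delta(x)+O(s+1).\tag{13}$$

By (4), inequality (13) is equivalent to (11). ∎

**Proof of Theorem 3.4.** The lower bounds hold for every $x$, by Theorem 3.2.

For (a), Lemma C.1 and Markov's inequality give $H_S\le s+1+\log(1/\varepsilon)$ with probability at least $1-\varepsilon$. Substitute this into Theorem 3.2(a).

For (b), with probability at least $1-\varepsilon$ we have both
$$H_S\le s+1+\log(2/\varepsilon)\qquad\text{and}\qquad\tilde\delta(x)\le\log(2/\varepsilon).$$
On this event, (11) and $\beta_j\ge-O(1)$ give
$$J_S+4H_S=(J_S+H_S)+3H_S\le F+4\log(1/\varepsilon)+O(s+1).$$
Again apply Theorem 3.2(a).

The statements for $\sigma$ follow from $\sigma_S(x)-cs\le\sigma(x)\le\delta(x)+C$. ∎

### C.2 Scattered faults

**Proof of Corollary 3.5.** Let $\theta=\log(n/s)$. The weights $e^{-s}(s/n)^{|T|}$, for $T\subseteq[n]$, have sum $e^{-s}(1+s/n)^n\le1$. By (K1), after describing $s$,
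$$\kappa(T)\le|T|\theta+O(s)\qquad\text{for all }T\subseteq[n].$$

For $T\subseteq S$, we also have
$$s\theta-r\le\log\binom ns-r\le\kappa(S)\le\kappa(T)+\kappa(S\setminus T)+O(1).$$
Applying the preceding upper bound to $S\setminus T$, we obtain

$$|T|\theta-r-O(s)\le\kappa(T)\le|T|\theta+O(s)\qquad\text{for all }T\subseteq S.\tag{14}$$

Consequently,

$$\sigma_S(x)=\sum_{j\in S}(\delta_j-\theta)^++O(s+r).\tag{15}$$

For $j\notin S$, the Kraft inequality gives $\mathbf E[2^{\delta_j}\mid x_{<j}]\le1$, and hence
$$\mathbf E\big[2^{(\delta_j-\theta)^+}\mid x_{<j}\big]\le1+s/n.$$
By iterated conditioning, the product of the variables $2^{(\delta_j-\theta)^+}$ over $j\notin S$ has expectation at most $e^s$. Thus, with probability at least $1-\varepsilon/3$,

$$\sum_{j\notin S}(\delta_j-\theta)^+\le s\log e+\log(3/\varepsilon).\tag{16}$$

Combining (15) and (16) with Theorem 3.4(b), applied with $\varepsilon/3$, proves (6). ∎

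**Proof of Proposition 4.1.** With probability at least $1-\varepsilon/3$, we have $\tilde\delta(x)\le\log(3/\varepsilon)$. Since $J_S,H_S\ge0$ and $\beta_j\ge-O(1)$, inequality (11) then gives
$$\sum_{j\in S}|\delta_j-\lambda_j|=O\big(s+F^++\log(1/\varepsilon)\big).$$
The map $a\mapsto(a-\theta)^+$ is 1-Lipschitz. Replacing $\delta_j$ by $\lambda_j$ in (15) therefore costs at most this amount.

The proof of (16) uses only the Kraft inequality, so it applies to $\lambda_j$ as well. A union bound over these two events and the event of Theorem 3.4(b), each with failure probability $\varepsilon/3$, completes the proof. ∎
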